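# The Variance Cost of Convergence for Clipped Action Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The clipped action policy gradient (CAPG) is unbiased and never has higher variance than the conventional estimator. We show that this guarantee cannot be strengthened to a guarantee about learning with Adam. For every standard setting of Adam and every batch size of at least three, we construct a bandit on which, from every initial policy and with probability one, the conventional estimator converges to the best policy and CAPG converges to the worst. We then determine how much variance can be removed without such failures. Among unbiased estimators that are linear in the rewards and let Adam solve every bandit with a linear reward, we find the exact minimum of the variance due to reward noise. A closed-form estimator attains it. The minimum is at most twice that of CAPG, and the factor two is sharp.

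## 1. Introduction

Gaussian policies are commonly applied to bounded action spaces by clipping their samples. Fujita & Maeda (2018) observed that the score of an out-of-bound action can then be replaced by its average over all actions clipped to the same bound. The resulting estimator, CAPG, has the same mean as the conventional policy gradient estimator (PG) and lower variance. Eisenach et al. (2019) identified this as a case of Rao–Blackwellization and extended it to other action transformations. Both papers propose their estimators as replacements for PG in existing algorithms.

Those algorithms rarely take steps that are linear in the estimate. The bandit and PPO experiments of Fujita & Maeda, for example, use Adam (Kingma & Ba, 2015). The average direction of Adam depends on the whole distribution of the estimate. The Gaussian score is symmetric, and averaging it over two unequal tails destroys the symmetry.

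We prove that this loss can reverse the outcome of learning, and we compute the exact cost of preventing it. Theorem 3.1 gives a variance lower bound for estimators with which Adam converges, together with an estimator that attains the bound at every policy. Theorem 4.1 gives a bandit on which PG almost surely finds the best policy and CAPG almost surely finds the worst. Theorem 4.2 shows that, for any Lipschitz reward, an arbitrarily small amount of skewed noise makes an action bound a trap for CAPG, even with the exact value as the baseline. Proofs omitted from the main text are in the appendix.

## 2. Preliminaries

We consider continuum-armed bandits with action interval $[\alpha,\beta]$, where $\alpha<\beta$. The policy draws $u=\mu+z$ with $z\sim\mathcal N(0,1)$, and $\mu$ is learned. The environment executes $y=\mathrm{clip}(u)=\max(\min(u,\beta),\alpha)$ and returns a reward $R$ with mean $r(y)$, where $r$ is Lipschitz. We use two reward models, with $\xi$ independent of $z$ in both.

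- *Additive:* $R=r(y)+\xi$, where $\xi$ has mean zero and finite variance.
- *Binary:* $R=\mathbb 1_{\xi\le r(y)}$, where $\xi$ is uniform on $[0,1]$ and $0\le r\le1$.

The value of the policy is $\eta(\mu)=\mathbb E\,r(y)$, and $\eta'(\mu)=\mathbb E[r(y)z]$.

Let $\phi$ and $\Phi$ be the standard normal PDF and CDF, and let $H(x)=\mathbb E[z\mid z\ge x]=\phi(x)/(1-\Phi(x))$. We have $0<H'<1$ (Sampford, 1953). PG uses the weight $\psi=z$, and CAPG uses

$$
\bar\psi=\mathbb E[z\mid y]=\begin{cases}-H(\mu-\alpha)&\text{if }u\le\alpha\\ z&\text{if }\alpha<u<\beta\\ H(\beta-\mu)&\text{if }\beta\le u.\end{cases}
$$

A weight $w$ and a batch of $N$ independent samples give the estimate

$$
G(\mu)=\frac1N\sum_{i=1}^N(R_i-B)\,w_i. \tag{1}
$$

The baseline $B$ is either *deterministic*, meaning a bounded Lipschitz function of $\mu$ such as $0$ or $\eta(\mu)$, or the *batch mean* $\bar R$, with $N\ge2$. The batch mean, which Fujita & Maeda use, multiplies the expectation by $1-1/N$.

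Given a fresh estimate $g_t$ at $\mu_t$, Adam starts from $m_0=v_0=0$ and sets

$$
m_t=\rho_1m_{t-1}+(1-\rho_1)g_t,\qquad v_t=\rho_2v_{t-1}+(1-\rho_2)g_t^2,
$$

$$
\mu_{t+1}=\mu_t+\lambda_tU_t,\qquad U_t=\frac{m_t/(1-\rho_1^t)}{\sqrt{v_t/(1-\rho_2^t)}+\epsilon}.
$$

Throughout, $0\le\rho_1<\sqrt{\rho_2}<1$ and $\epsilon>0$ are arbitrary. This includes the defaults $(\rho_1,\rho_2,\epsilon)=(0.9,0.999,10^{-8})$. The step sizes are $\lambda_t=\lambda t^{-\kappa}$, with $\lambda\in(0,1]$ and $\kappa\in(1/2,1]$. The letters $K$ and $c$ denote positive constants that may change from line to line.

Write

$$
a_k=(1-\rho_1)\rho_1^k,\quad c_k=(1-\rho_2)\rho_2^k,\quad C=\sum_{k\ge0}\frac{a_k}{\sqrt{c_k}}<\infty,\quad f(v)=\frac1{\sqrt v+\epsilon}.
$$

The *drift* of Adam, called the Adam vector field by Dereich & Jentzen (2024), is

$$
D(\mu)=\mathbb E\,F(G_0,G_1,\dots),\qquad F(x)=\Big(\sum_ka_kx_k\Big)f\Big(\sum_kc_kx_k^2\Big),
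$$

where the $G_k$ are independent copies of $G(\mu)$. The drift can also be expressed through a single estimate.

**Lemma 2.1.** *Suppose $\mathbb EG^2<\infty$. Then $D(\mu)=\mathbb E\,h(G)$, where*

$$
h(x)=x\sum_ka_k\,\mathbb Ef(c_kx^2+V_k) \tag{2}
$$

*and $V_k=\sum_{j\ne k}c_jG_j^2$. For any random variables $V_k\ge0$, the function (2) is odd and bounded by $C$, satisfies $0<h'\le1/\epsilon$, and has a $3/\epsilon^2$-Lipschitz derivative. If $h_*$ denotes (2) with all $V_k=0$, then*

$$
|D(\mu)-\mathbb Eh_*(G)|\le\epsilon^{-1}\sqrt{\mathbb EG^2}\;\mathbb E|h_*(G)|. \tag{3}
$$

We call an estimator *regular* if $\sup_\mu\mathbb EG(\mu)^2<\infty$ and $\mathbb E|G(\mu)-G(\mu')|\le K|\mu-\mu'|$ when both estimates use the same randomness. For a regular estimator, the sign of the drift decides where Adam goes.

**Lemma 2.2.** *For a regular estimator, $D$ is Lipschitz. The following statements and their reflections hold for $-\infty<p<q\le\infty$.*

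*(a) If $D>0$ on $(-\infty,q)$, then $\liminf\mu_t\ge q$ almost surely.*

*(b) If $D>0$ on $[p,q)$ and $\mu_1>p$, then $\liminf\mu_t\ge q$ with probability at least $1-K\lambda$, where $K$ does not depend on $\lambda$.*

*(c) If $D>0$ on $(p,\infty)$, then almost surely $\limsup\mu_t\le p$ or $\mu_t\to\infty$.*

## 3. Mirrored Action Policy Gradient

### 3.1. The estimator

Let $d=\max(\alpha-\mu,\,\mu-\beta,\,0)$ and $M=\max(\mu-\alpha,\,\beta-\mu)$. These are the distances from $\mu$ to the nearest and farthest points of $[\alpha,\beta]$. Define

$$
\tilde\psi=\begin{cases}0&\text{if }|z|\le d\\ z&\text{if }d<|z|<M\\ \mathrm{sign}(z)H(M)&\text{if }M\le|z|.\end{cases} \tag{4}
$$

We call (1) with this weight the *mirrored action policy gradient* (MAPG). It averages the score given both the executed action $y$ and its mirror image $y'=\mathrm{clip}(\mu-z)$. The mirror image is never executed, so MAPG needs no additional rewards. We write $x_\pm=\max(\pm x,0)$.

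**Lemma 3.1.** *We have $\tilde\psi=\mathbb E[z\mid y,y']$. For every bandit and baseline, CAPG, MAPG and PG are regular and have the same mean, and their variances are nondecreasing in this order. Moreover,*

$$
\mathbb E\tilde\psi^2=2\max\{\mathbb E\bar\psi_-^2,\ \mathbb E\bar\psi_+^2\},\qquad 2\Phi(d)\,\mathbb E\bar\psi^2\le\mathbb E\tilde\psi^2\le2\,\mathbb E\bar\psi^2. \tag{5}
$$

The weights $\psi$ and $\tilde\psi$ are odd and nondecreasing in $z$. As a result, Adam moves in the right direction on a large class of rewards, however skewed the noise is.

**Lemma 3.2.** *Suppose $\Delta(z)=r(\mathrm{clip}(\mu+z))-r(\mathrm{clip}(\mu-z))$ is nonnegative for $z>0$ and not identically zero. If rewards are additive and the baseline is the batch mean, suppose also that $r$ is nondecreasing. Then $D(\mu)>0$ for both PG and MAPG. The reflected statement holds as well.*

By Lemma 2.2(a), PG and MAPG therefore converge almost surely to the better bound whenever $r$ is monotone and not constant.

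### 3.2. Lower bound

We now show that no estimator with this property has less noise than MAPG. The competitors may be randomized, may couple the samples of a batch, and may depend on Adam's hyperparameters.

**Definition 3.1 (reliable estimator).** Fix $[\alpha,\beta]$, $N$, $\rho_1$, $\rho_2$, $\epsilon$ and $\kappa$. A *linear estimator* has the form

$$
G(\mu)=\frac1N\sum_i(R_i-b)W_i .
$$

Here $b$ is either $0$ or $\eta(\mu)$, and the $W_i$ are square-integrable functions of $\mu,z_1,\dots,z_N$ and auxiliary randomness. It is *unbiased* if $\mathbb EG=\eta'$ for every $r$. It is *reliable* if, on every bandit with $r(y)=\delta y$, $\delta>0$, and bounded additive noise, it is regular and gives $\mu_t\to\infty$ almost surely for every $\mu_1$ and $\lambda$. Its *noise factor* is

$$
\Gamma(\mu)=\frac1N\sum_i\mathbb EW_i^2 .
$$

Additive noise contributes exactly $\mathbb V[\xi]\,\Gamma(\mu)/N$ to the variance of $G$. Leave-one-out baselines are covered by taking $W_i=w_i-\frac1{N-1}\sum_{j\ne i}w_j$.

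**Lemma 3.3.** *Let $I$ be an independent uniform index in $\{1,\dots,N\}$. For a reliable linear estimator, $W=W_I$ has the same distribution as $-W$ at every $\mu$.*

In particular $\mathbb EW=0$. Lipschitz functions of $y$ are dense in $L^2$, so unbiasedness gives $\mathbb E[W\mid y_I]=\bar\psi(y_I)$. By symmetry and Jensen's inequality, for either sign,

$$
\Gamma(\mu)=\mathbb EW^2=2\,\mathbb EW_\pm^2\ge2\,\mathbb E\bar\psi_\pm^2 .
$$

Together with Lemmas 3.1 and 3.2, this proves the following result.

**Theorem 3.1.** *Every unbiased and reliable linear estimator satisfies*

$$
\Gamma(\mu)\ \ge\ \mathbb E\tilde\psi^2\ \ge\ 2\Phi(d)\,\mathbb E\bar\psi^2\qquad\text{for all }\mu .
$$

*MAPG is unbiased and reliable, and attains the first inequality at every $\mu$.*

When $\mu$ is outside the interval, $\Phi(d)$ is the probability that the action is clipped to the nearer bound. The unavoidable loss relative to CAPG therefore tends to exactly two as the policy saturates, for every batch size. The gain of MAPG over PG is still unbounded, because $\mathbb E\tilde\psi^2\to0$ while $\mathbb E\psi^2=1$.

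### 3.3. Extensions

Steps 2 and 3 in the proof of Lemma 3.3 do not use the form of the policy. Take any policy, scalar parameter and action transformation, and suppose the marginal score $X=\mathbb E[\psi\mid y]$ has mean zero and finite variance. If an unbiased linear estimator has zero drift whenever the reward is pure bounded noise, those steps show that $W$ is symmetric, and hence $\mathbb E[W\mid y_I]=X$. Jensen's inequality gives

$$
\Gamma=4\int_0^\infty\mathbb E(W-t)_+\,dt\ \ge\ 4\int_0^\infty\ell(t)\,dt,\qquad \ell(t)=\max_\pm\mathbb E(\pm X-t)_+ .
$$

The right-hand side lies between $\mathbb EX^2$ and $2\mathbb EX^2$, and equals $\mathbb EX^2$ only if $X$ is symmetric.

This bound is also attained. The function $\ell$ is convex, vanishes at $+\infty$, and satisfies $\ell(-t)=\ell(t)+t$. Thus $\ell(t)=\mathbb E(W-t)_+$ for some symmetric $W$. By Strassen (1965), two variables with equal means and $\mathbb E(X-t)_+\le\mathbb E(W-t)_+$ for all $t$ can be coupled so that $\mathbb E[W\mid X]=X$. We draw $W$ from this coupling independently for each sample.

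This gives the optimal noise factor under the zero-drift requirement for vector actions and variance parameters as well. We do not claim convergence in this generality.

## 4. Counterexamples

By Theorem 3.1, CAPG is not reliable on any interval or for any batch size. This section shows how badly it can fail.

### 4.1. Failure from every initial policy

**Theorem 4.1.** *Fix $\rho_1,\rho_2,\epsilon$ and $N\ge3$, and use the batch mean as the baseline. There are $\omega,s>0$ for which the binary bandit on $[-\omega,\omega]$ with*

$$
r(y)=\frac s2\Big(3-\frac{|y|}{\omega}\Big)
$$

*has the following property. For every $\mu_1$, $\lambda$ and $\kappa$, almost surely,*

- *PG and MAPG give $\mu_t\to0$ and $\eta(\mu_t)\to\max\eta$;*
- *CAPG gives $|\mu_t|\to\infty$ and $\eta(\mu_t)\to\inf\eta$.*

The reward is concave, and $\eta$ has no stationary point other than its maximum. CAPG fails even when it starts at that maximum.

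For $\mu<0$, the function $\Delta$ is nonnegative on $z>0$ and positive at $z=-\mu$. Thus $\eta'(\mu)=\int_0^\infty z\Delta(z)\phi(z)\,dz>0$. Since $\eta$ is even, it has its maximum at $0$ and approaches its infimum as $|\mu|\to\infty$. Lemmas 3.2 and 2.2(a) give the claim for PG and MAPG. The claim for CAPG follows from Lemma 2.2(c) and the next two lemmas.

**Lemma 4.1.** *The parameters $\omega$ and $s$ can be chosen so that the drift of CAPG satisfies $\mu D(\mu)>0$ for all $\mu\ne0$.*

**Lemma 4.2.** *With this choice, CAPG satisfies $\Pr(\mu_t\to0)=0$.*

To see the mechanism, take a batch in which most actions are clipped to the upper bound and the rest to the lower bound. A success at the upper bound gives a small positive estimate. A success at the lower bound is rarer and gives a large negative one. The two cancel on average, but Adam discounts the large estimate. The policy therefore moves toward the bound it already favors.

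### 4.2. Traps at the action bounds

The bandit above has a narrow interval and a small gap between the best and worst values. If the initial policy is saturated, neither feature is needed.

**Theorem 4.2.** *Take any interval, any Lipschitz $r$, and additive rewards. Suppose one of the following holds.*

1. *The baseline is the batch mean, $N\ge3$, and $\xi=\sigma(E-1)$, where $E$ is standard exponential and $\sigma>0$ is arbitrary.*
2. *The baseline is the exact value $\eta(\mu)$, and $\xi$ is as in case 1.*
3. *The baseline is a constant $b<r(\beta)$, and $\xi$ is arbitrary, possibly zero.*

*Then there is $\mu_*$ such that, for every $\mu_1>\mu_*$, CAPG gives $\mu_t\to\infty$ with probability at least $1-K\lambda$.*

If $r$ is decreasing, this limit plays the worst action. On the same bandit, PG and MAPG converge almost surely to the best action.

**Example 4.1.** Add $2$ to the benchmark reward of Fujita & Maeda, so that $r(y)=2-|y|$ on $[-1,1]$ with no noise. Use their batch size $N=5$, the default $\rho_1,\rho_2,\epsilon$, and no baseline. Then one can take $\mu_*=5$, whereas PG and MAPG give $\mu_t\to0$ almost surely from every start.

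## 5. Related Work

Fujita & Maeda (2018) and Eisenach et al. (2019) compare variances at a fixed policy, and our results leave their inequalities intact. The closest earlier separation is due to Chung et al. (2021). For the softmax natural policy gradient, they showed that the minimum-variance baseline can lead to a suboptimal policy with positive probability while a noisier baseline succeeds. Our separation concerns Rao–Blackwellization, holds with probability one from every start, and comes with a tight lower bound.

It is known that Adam can fail under skewed noise. Reddi et al. (2018) built examples from rare large gradients, and Heilman & Mohanty (2026) proved almost sure convergence to the wrong endpoint for i.i.d. linear losses. Dereich et al. (2025) proved that, on quadratic problems with two-point data, Adam finds the minimizer for all batch sizes exactly when the data are symmetric. In these works the gradient distribution is part of the problem. We instead optimize over estimators, and show that symmetry is necessary for weights with arbitrary distributions at each fixed batch size.

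Symmetry is also used in analyses of gradient clipping (Chen et al., 2020). Armacki et al. (2025) create it by subtracting an independent copy of the noise, which doubles the variance. Kagan et al. (1999) showed that an independent summand cannot symmetrize an asymmetric Bernoulli variable more cheaply. Theorem 3.1 allows dependent modifications, and its optimum is never worse than PG. Conditioning on an antithetic pair appears in DisARM (Dong et al., 2020), where both members of the pair are evaluated.

Our convergence proofs use the Poisson equation method (Benveniste et al., 1990) and adapt the argument of Pemantle (1990) for avoiding unstable points.

## 6. Discussion

CAPG removes more variance than is compatible with the convergence of Adam. MAPG removes the largest compatible amount, and its noise factor is within a sharp factor of two of that of CAPG.

The convergence results concern bandits, a fixed policy variance and decaying step sizes, and the lower bound concerns estimators that are linear in the rewards. The failures are asymptotic and can be slow, so they do not contradict the empirical gains reported for CAPG. Whether MAPG improves on those gains remains to be tested.

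## Appendix

### Proof of Lemma 2.1

Expanding the first factor of $F$ and using the independence of $G_k$ and $V_k$ gives $D=\mathbb Eh(G)$. The function $h$ is odd, and $|x|f(c_kx^2+V)\le1/\sqrt{c_k}$ gives $|h|\le C$.

Put $S=\sqrt{c_kx^2+V}$. The derivative of $xf(c_kx^2+V)$ in $x$ is $(V/S+\epsilon)/(S+\epsilon)^2\in(0,1/\epsilon]$, with $V/S=0$ when $S=0$. Since $V\le S^2$, the derivative of this expression in $S$ is at most $3/\epsilon^2$ in absolute value. As $S$ is $1$-Lipschitz in $x$ and $\sum_k a_k=1$, the claims on $h'$ follow.

Finally,

$$
0\le f(c_kx^2)-f(c_kx^2+V)\le f(c_kx^2)\sqrt V/\epsilon ,
$$

and $\mathbb E\sqrt{V_k}\le\sqrt{\mathbb EG^2}$. This gives (3). ∎

### Proof of Lemma 2.2

*Basic bounds.* Let $\varrho=\sqrt{\rho_2}$ and $\|x\|=\sum_k\varrho^k|x_k|$. We have $|F|\le C$. Both $\sum a_kx_k$ and $(\sum c_kx_k^2)^{1/2}$ are $1$-Lipschitz in this norm, so

$$
|F(x)-F(x')|\le\epsilon^{-1}(1+C)\|x-x'\|. \tag{6}
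$$

Hence $D$ is Lipschitz.

Put $x^t=(g_t,\dots,g_1,0,\dots)$. Regularity gives $\sup_t\mathbb E\|x^t\|^2\le K$. The update $U_t$ equals $F(x^t)$ times a factor between $\sqrt{1-\rho_2^t}$ and $1/(1-\rho_1^t)$. Thus $|U_t|\le K$ and $|U_t-F(x^t)|\le K\varrho^t$.

*Decomposition.* Fix $\theta\in(1/(2\kappa),1)$, so that $\kappa(1+\theta)>1$. With independent copies $G_j$ of $G(\mu)$, define

$$
Q(\mu,x)=\sum_{j\ge1}\big(\mathbb EF(G_1,\dots,G_j,x)-D(\mu)\big),\qquad P(\mu,x)=F(x)-D(\mu)+Q(\mu,x).
$$

By (6), the $j$-th term is bounded by $K\varrho^j(1+\|x\|)$ and is $K$-Lipschitz in $\mu$. Interpolating between these two bounds gives

$$
|Q(\mu,x)|\le K(1+\|x\|),\qquad|Q(\mu,x)-Q(\mu',x)|\le K|\mu-\mu'|^\theta(1+\|x\|).
$$

Also $\mathbb EP(\mu,(G(\mu),x))=Q(\mu,x)$.

Let $\mathcal F_t$ be generated by the first $t$ batches, and set

$$
Q_t=Q(\mu_t,x^{t-1}),\qquad\zeta_t=P(\mu_t,x^t)-Q_t,\qquad\nu_t=\mu_t+\lambda_tQ_t .
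$$

Then $\zeta_t$ is a martingale difference sequence bounded in $L^2$, and

$$
F(x^t)-D(\mu_t)=\zeta_t+Q_t-Q_{t+1}+\big[Q(\mu_{t+1},x^t)-Q(\mu_t,x^t)\big].
$$

Since $|\mu_{t+1}-\mu_t|\le K\lambda_t$ and $\lambda_t-\lambda_{t+1}\le\lambda t^{-1-\kappa}$, we obtain

$$
\nu_{t+1}=\nu_t+\lambda_tD(\mu_t)+\lambda_t\zeta_t+\chi_t,\qquad|\chi_t|\le K\lambda t^{-\kappa(1+\theta)}(1+\|x^t\|). \tag{7}
$$

Summing gives $\mu_{T+1}=\mu_1+\sum_{t\le T}\lambda_tD(\mu_t)+e_T$, where

$$
e_T=\sum_{t\le T}(\lambda_t\zeta_t+\chi_t)+\lambda_1Q_1-\lambda_{T+1}Q_{T+1}.
$$

We have $\sum_t\mathbb E|\chi_t|\le K\lambda$ and $\sum_t\lambda_t^2\,\mathbb E(\zeta_t^2+Q_t^2)\le K\lambda^2$. By martingale convergence and Doob's inequality, $e_T$ converges almost surely and $\mathbb E\sup_T|e_T|\le K\lambda$.

*Barrier.* Suppose $D\ge0$ on $[l-\delta,l]$, $\mu_T\ge l$, and

$$
K\lambda_T+2\sup_{t\ge T}|e_t-e_{T-1}|<\delta .
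$$

Then $\mu_t>l-\delta$ for all $t\ge T$. Otherwise, take the first violation $t$ and the last $j\in[T,t)$ with $\mu_j\ge l$. The drift is nonnegative strictly between these times, so $\mu_t\ge l-K\lambda_T+e_{t-1}-e_j>l-\delta$, a contradiction.

Two facts now hold whenever $e_T$ converges.

(i) If $D(l)>0$ and $\mu_t\ge l$ infinitely often, then $\liminf\mu_t\ge l$. This is the barrier statement with $\delta$ small and $T$ large.

(ii) The iterates cannot stay eventually in a closed set that is bounded above and on which $D>0$. If they did, $\mu_t-e_{t-1}$ would be eventually increasing and bounded. Then $\mu_t$ would converge to a point of positive drift, contradicting $\sum\lambda_t=\infty$.

For (a), apply (ii) to $(-\infty,l]$ and then (i), for each $l<q$.

For (b), use the barrier with $T=1$, some $l\in(p,\min(\mu_1,q))$, and $\delta=l-p$. By Markov's inequality, all iterates exceed $p$ with probability at least $1-K\lambda$. On that event, apply (ii) to $[p,l']$ and then (i), for each $l'\in(p,q)$.

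For (c), if $\limsup\mu_t>p$, then (i) gives $\liminf\mu_t>p$. Applying (ii) and (i) as in (b) gives $\mu_t\to\infty$. ∎

### Proof of Lemma 3.1

By reflection, assume $\mu\ge(\alpha+\beta)/2$. Then $M=\mu-\alpha$ and $d=(\mu-\beta)_+$.

*Means and variances.* On $d<|z|<M$, one of $y,y'$ is interior and determines $z$. Up to null sets, the remaining events $\{z\ge M\}$, $\{z\le-M\}$ and $\{|z|\le d\}$ correspond to $(y,y')=(\beta,\alpha)$, $(\alpha,\beta)$ and $(\beta,\beta)$. Hence $\tilde\psi=\mathbb E[z\mid y,y']$. Conditioning the PG estimate on all $(y_i,y_i',\xi_i)$ gives MAPG, and conditioning MAPG on all $(y_i,\xi_i)$ gives CAPG. This proves the claims on means and variances.

*Second moments.* On $z<-d$ we have $\tilde\psi=\bar\psi<0$, and elsewhere both weights are nonnegative. Since $\tilde\psi$ is odd,

$$
\mathbb E\tilde\psi^2=2\,\mathbb E\bar\psi_-^2\le2\,\mathbb E\bar\psi^2 .
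$$

Jensen's inequality gives $2\mathbb E\bar\psi_+^2\le2\mathbb E\tilde\psi_+^2=\mathbb E\tilde\psi^2$, which proves the identity in (5).

For $d=0$, the lower bound in (5) is Jensen's inequality. For $d>0$, we have $\mathbb E\bar\psi_+^2=\phi(d)^2/\Phi(d)$. Also $\mathbb E\bar\psi_-=\phi(d)$, so Cauchy–Schwarz gives $\mathbb E\bar\psi_-^2\ge\phi(d)^2/(1-\Phi(d))$. Thus $\mathbb E\bar\psi_-^2\ge\Phi(d)\,\mathbb E\bar\psi^2$.

*Regularity.* As $0<H'<1$ and $H(0)<1$, all three weights satisfy $|w|\le|z|+1$. Let $\delta=|\mu-\mu'|$. Unless $z$ is within $\delta$ of one of the four points $\pm(\alpha-\mu),\pm(\beta-\mu)$, the same case of the definition applies at $\mu$ and $\mu'$, and the weight changes by at most $\delta$. Since $(|z|+1)\phi(z)$ is bounded, $\mathbb E|w(\mu)-w(\mu')|\le K\delta$.

Given all the $z_j$, the factor $R_i-B$ has bounded second moment and changes by at most $K\delta$ in $L^1$. Regularity follows. ∎

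### Proof of Lemma 3.2

Let $h$ be as in Lemma 2.1. Let $G'$ and $R_i'$ result from replacing every $z_i$ by $-z_i$ and keeping the $\xi_i$. Since $G'$ is distributed as $G$,

$$
2D=\mathbb E[h(G)-h(-G')].
$$

In the first two cases below we show that $G+G'\ge0$, with strict inequality on an event of positive probability. Note that $\Delta(z)\ne0$ forces $|z|>d$, and hence $w\ne0$.

*Deterministic baseline.* Here $G+G'=\frac1N\sum_i(R_i-R_i')w_i$. In both reward models, every term is nonnegative and is positive with positive probability.

*Batch mean, additive rewards.* Here

$$
G+G'=\frac1{2N^2}\sum_{i,j}\big(\Delta(z_i)-\Delta(z_j)\big)(w_i-w_j).
$$

Both $\Delta$ and $w$ are nondecreasing in $z$, so every term is nonnegative. The sum is positive when $\Delta(z_1)>0>\Delta(z_2)$.

*Batch mean, binary rewards.* Condition on all $R_i$ and $|z_i|$. The signs of the $z_i$ remain independent. If $R_i=1$, then $R_i-\bar R\ge0$, and by Bayes' rule $z_i>0$ has probability at least $1/2$. If $R_i=0$, then $R_i-\bar R\le0$, and $z_i<0$ has probability at least $1/2$.

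So $G$ is a sum of independent terms of fixed magnitudes, each nonnegative with probability at least $1/2$. The conditional mean of $h(G)$ is zero for fair signs, and is strictly increasing in the probability attached to each nonzero term. It is therefore nonnegative. It is positive on the event $\{R_1=1,\ R_2=0,\ \Delta(|z_1|)>0\}$, which has positive probability. ∎

### Proof of Lemma 3.3

*Step 1: pure noise has zero drift.* Let $r\equiv0$, let $\xi$ be bounded, and suppose $D(\mu)\ne0$. Replacing $\xi$ by $-\xi$ changes the sign of $D$, so we may assume $D(\mu)<0$.

Changing the reward to $r(y)=\delta y$ changes $G(\mu)$ by $O(\delta)$ in $L^1$. By (6), the drift at $\mu$ stays negative for some $\delta>0$. By regularity, it is negative in a neighborhood of $\mu$. Start at $\mu_1=\mu$ with $\lambda$ small. The reflection of Lemma 2.2(b) shows that $\mu_t$ is bounded above with positive probability, contradicting reliability.

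*Step 2: sparse noise.* Let $Z$ be independent, bounded and of mean zero. Let $\xi$ equal $Z$ with probability $s$ and $0$ otherwise, and keep $r\equiv0$. As $s\to0$, we have $\mathbb EG^2=O(s)$ and $\mathbb E|h_*(G)|\le CNs$. Two or more of the $\xi_i$ are nonzero with probability $O(s^2)$. By (3),

$$
0=D(\mu)=Ns\,\mathbb Eh_*(ZW/N)+O(s^{3/2}),
$$

so $\mathbb Eh_*(ZW/N)=0$.

Now let $Z=Nt$ with probability $1-q$ and $Z=-Nt(1-q)/q$ with probability $q$. Since $h_*$ is bounded, letting $q\to0$ gives

$$
\mathbb Eh_*(tW)=0\qquad\text{for all }t>0 .
$$

*Step 3: symmetry.* For $t>0$ we have $0<h_*(t)\le\min(t/\epsilon,C)$. Hence, for $\gamma\in(0,1)$,

$$
\int_0^\infty h_*(tx)\,t^{-1-\gamma}dt=k_\gamma\,\mathrm{sign}(x)|x|^\gamma,\qquad0<k_\gamma<\infty .
$$

Since $\mathbb E|W|^\gamma<\infty$, Fubini's theorem gives $\mathbb EW_+^\gamma=\mathbb EW_-^\gamma$ for all $\gamma\in(0,1)$. The distributions of $\log|W|$ restricted to $\{W>0\}$ and to $\{W<0\}$ are thus finite measures whose Laplace transforms agree on an open interval. They are therefore equal. ∎

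### Proof of Lemma 4.1

The bandit is symmetric, so $D$ is odd and it suffices to treat $\mu>0$. Since $|G|\le\frac1N\sum_i|\bar\psi_i|$, we have $\mathbb EG^2\le1$. Let $\mathcal H$ be the class of functions (2) with $\mathbb EV_k\le1$ for all $k$. By Lemma 2.1, it is enough to prove

$$
\Psi(\mu):=\mathbb Eh(G(\mu))>0\qquad\text{for every fixed }h\in\mathcal H\text{ and every }\mu>0 .
$$

All constants below are uniform over $\mathcal H$.

The function $f$ is convex and decreasing. For $x>0$, Jensen's inequality gives

$$
h(x)\ge x\sum_ka_kf(c_kx^2+1), \tag{8}
$$

and the right-hand side tends to $C$ as $x\to\infty$. Since $\Pr(V_0\le2)\ge1/2$, we also have, for $0<x<x'$,

$$
\frac{h(x)}x-\frac{h(x')}{x'}\ge\frac{a_0}2\big[f(c_0x^2+2)-f(c_0x'^2+2)\big]>0. \tag{9}
$$

We choose a threshold $L$, then $s$, then $\omega$. Throughout, $\omega\le1$, and $s\le1/2$ is small enough that $(1-3s/2)^{N-1}\ge0.95$.

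*Step 1: $\mu\ge L$.* Let $p=\Pr(u<\omega)\le\Phi(1-L)$. If no action is below $\omega$, then $G=0$.

Suppose exactly one action is below $\omega$, say the first. Then

$$
G=(\bar R-R_1)J/N,\qquad J=H(\omega-\mu)-\bar\psi_1\ge L-1 .
$$

Given the actions, $G<0$ requires $R_1=1$, which has probability at most $1.5s$. With probability at least $2s(1-3s/2)^{N-1}\ge1.9s$, there is exactly one success and it is not the first. In that case $G=J/N^2$. By (8), $h(J/N^2)\ge0.95C$ for large $L$. The conditional mean of $h(G)$ is then at least $0.3sC$.

Two or more actions are below $\omega$ with probability at most $N^2p^2$. Given the actions, $G\ne0$ requires a success, which has probability at most $1.5Ns$. Therefore

$$
\Psi(\mu)\ge NpsC\big[0.3(1-p)^{N-1}-1.5N^2p\big].
$$

Fix $L$, independently of $s$ and $\omega$, so that this is positive for all $\mu\ge L$.

*Step 2: the limit $\omega=0$ on $[0,L]$.* Write $\phi=\phi(\mu)$ and $\Phi=\Phi(\mu)$. Consider the model in which each weight is $\phi/\Phi$ with probability $\Phi$ and $-\phi/(1-\Phi)$ otherwise. The rewards are independent Bernoulli$(s)$ variables, independent of the weights. Let $\Psi_0(\mu)$ be the mean of $h(G)$ in this model, and let $T_n(\mu)$ be its conditional mean given $n$ successes.

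We have $T_0=0$. Each $T_n$ vanishes at $\mu=0$ by symmetry and is $K$-Lipschitz on $[0,L]$. Thus $|T_n(\mu)|\le K\mu$.

Let $J=\phi/(\Phi(1-\Phi))$ be the difference of the two weights. Given one success and $j$ positive weights, the mean of $h(G)$ is

$$
t_j=\frac jN\,h\Big(\frac{(N-j)J}{N^2}\Big)-\frac{N-j}N\,h\Big(\frac{jJ}{N^2}\Big).
$$

We have $t_{N-j}=-t_j$ and $t_N=0$. On $[0,L]$, $J$ is bounded above and away from zero. By (9), $t_j\ge c$ for $N/2<j<N$. This range contains $j=N-1$ because $N\ge3$.

Let $\pi_j$ be the Binomial$(N,\Phi)$ probabilities. Since $\pi_j\ge\pi_{N-j}$ for $j>N/2$,

$$
T_1(\mu)\ge(\pi_{N-1}-\pi_1)\,t_{N-1}=N\Phi(1-\Phi)\big[\Phi^{N-2}-(1-\Phi)^{N-2}\big]t_{N-1}\ge c\mu .
$$

Thus $\Psi_0(\mu)\ge(cs-Ks^2)\mu$. Fix $s$ so that $\Psi_0(\mu)\ge c'\mu$ on $[0,L]$ for some $c'>0$.

*Step 3: small $\omega$ on $[0,L]$.* Split $\Psi$ according to which actions are clipped above, clipped below, or interior. A pattern with $n_+$, $n_-$ and $n_0$ such actions contributes

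$$
\Phi(\mu-\omega)^{n_+}\,\Phi(-\mu-\omega)^{n_-}\int_{(-\omega,\omega)^{n_0}}\prod_{i\text{ interior}}\phi(y_i-\mu)\sum_{R\in\{0,1\}^N}\Pr(R\mid y)\,h(G)\,dy .
$$

Here $\Pr(R\mid y)$ does not depend on $\mu$. The estimate $G$ is a linear combination of $H(\omega-\mu)$, $H(\omega+\mu)$ and the $y_i-\mu$, with bounded coefficients that depend only on $R$ and the pattern.

If $n_0\ge1$, the integrand and its $\mu$-derivative are bounded, so the term has $\mu$-derivative $O(\omega)$.

If $n_0=0$, then $\Pr(R\mid y)$ does not depend on $\omega$ either. Since $h$ and $h'$ are bounded and Lipschitz, the $\mu$-derivative of the term is Lipschitz in $\omega\in[0,1]$. At $\omega=0$ these terms sum to $\Psi_0$.

Hence $|\Psi'-\Psi_0'|\le K\omega$ on $[0,L]$. By symmetry $\Psi(0)=\Psi_0(0)=0$, so $\Psi(\mu)\ge(c'-K\omega)\mu$. Any $\omega<\min(1,c'/K)$ completes the proof. ∎

### Proof of Lemma 4.2

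We use the notation of (7). Constants may now depend on $\lambda$. It suffices to show, for each $n$, that

$$
A=\{\mu_t\to0\text{ and }|\mu_t|\le1\text{ for all }t\ge n\}
$$

has probability zero.

When $|\mu_t|\le1$, we have $|g_t|\le K_0$ for a constant $K_0$. Put $K_1=1+K_0/(1-\varrho)$. Since $\|x^t\|=|g_t|+\varrho\|x^{t-1}\|$, on $A$ the event

$$
B_T=\{|\mu_T|\le1,\ \|x^{T-1}\|\le K_1\}
$$

holds for all large $T$. We show that $\Pr(A\mid\mathcal F_{T-1})\le1-c$ on $B_T$ for all large $T\ge n$. Lévy's zero–one law then gives $\Pr(A)=0$. From now on, condition on $\mathcal F_{T-1}$ and assume $B_T$.

Let $\tau$ be the first $t\ge T$ with $|\mu_t|>1$. For $T\le t<\tau$ we have $\|x^t\|\le K_1$, so $Q_t$ and $\zeta_t$ are bounded. As $D$ is Lipschitz, (7) becomes

$$
\nu_{t+1}=\nu_t+\lambda_tD(\nu_t)+\lambda_t\zeta_t+O\big(t^{-\kappa(1+\theta)}\big). \tag{10}
$$

Let $\Lambda^2=\sum_{t\ge T}\lambda_t^2$. Because $\kappa\theta>1/2$, both $\lambda_T$ and $\sum_{t\ge T}t^{-\kappa(1+\theta)}$ are $o(\Lambda)$ as $T\to\infty$.

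*The noise does not degenerate.* Let $g=[H(\omega-\mu_t)+H(\omega+\mu_t)]/N^2$. If $N-1$ actions are clipped above, one is clipped below, and the only success is among the former, then $g_t=g$. The reflected event gives $g_t=-g$. For $|\mu_t|\le1$, both $g$ and the probabilities of these two events are bounded below.

Changing the sign of $g$ changes no denominator in the definition of $P$. All terms of the following difference are therefore nonnegative, and the first one gives

$$
P(\mu_t,(g,x^{t-1}))-P(\mu_t,(-g,x^{t-1}))\ge2a_0\,g\,f(K_1^2)\ge c .
$$

Hence $\mathbb E[\zeta_t^2\mid\mathcal F_{t-1}]\ge c$ for $T\le t<\tau$.

*The iterates leave a neighborhood of zero.* Let $a\in(0,1)$, and let $\tau'$ be the first $t\ge T$ with $t=\tau$ or $|\nu_t|\ge a\Lambda$. By (10) and $\nu D(\nu)\ge0$, for $T\le t<\tau'$,

$$
\mathbb E[\nu_{t+1}^2\mid\mathcal F_{t-1}]\ge\nu_t^2+c\lambda_t^2-K\Lambda\,t^{-\kappa(1+\theta)} .
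$$

If $\tau'>T$ and $T$ is large, then $|\nu_t|\le2a\Lambda$ up to and including time $\tau'$. Summing gives

$$
4a^2\Lambda^2\ge c\Lambda^2\Pr(\tau'=\infty)-o(\Lambda^2).
$$

Fix $a$ so small that $\Pr(\tau'<\infty)\ge1/2$ for all large $T$.

*They stay away with positive probability.* If $\tau<\infty$, then $A$ fails. Suppose $\tau'<\tau$ and, by symmetry, $\nu_{\tau'}\ge a\Lambda$. The martingale $\sum_{\tau'\le j<t\wedge\tau}\lambda_j\zeta_j$ has variance at most $K\Lambda^2$.

A mean-zero martingale with variance at most $v$ reaches $-x$ with probability at most $v/(v+x^2)$ (Marshall, 1960). So, with conditional probability at least $c$, ours stays above $-a\Lambda/4$. On that event, (10) and the positivity of $D$ on $(0,\infty)$ give, by induction, $\nu_t\ge a\Lambda/2$ until $\tau$. If $\tau=\infty$, then $\mu_t-\nu_t\to0$, so $\mu_t\not\to0$. In either case $A$ fails. ∎

### Proof of Theorem 4.2

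By Lemma 2.2(b), it suffices to show $D(\mu)>0$ for all large $\mu$. Let $x=\mu-\beta\to\infty$ and $p=1-\Phi(x)$. The weight at the upper bound is $w_\beta=\phi(x)/\Phi(x)\sim px$. We have

$$
\mathbb E\bar\psi^2\le\mathbb E[z^2\mathbb 1_{z<-x}]+w_\beta^2=x\phi(x)+p+w_\beta^2, \tag{11}
$$

so $\mathbb EG^2=O(px^2)$. We split $\mathbb Eh_*(G)$ by the number of actions below $\beta$.

*Two or more.* The contribution is $O(p^2)$.

*None.* In case 1, $G=0$. Otherwise $G=(r(\beta)-B+\frac1N\sum_i\xi_i)\,w_\beta$. Since $|h_*(g)-g/\epsilon|\le g^2/\epsilon^2$, the contribution is

$$
(1-p)^N\,(r(\beta)-B)\,w_\beta/\epsilon+O(p^2x^2).
$$

This is $o(p)$ in case 2, because $|r(\beta)-\eta(\mu)|\le Kp$. In case 3 it is at least $cpx$.

*Exactly one.* This event has probability $(1+o(1))Np$, so it contributes $O(p)$ in case 3. For the other cases, suppose the action is the first. Conditionally, $\bar\psi_1\le-x$ and $y_1\to\beta$ in probability. In case 1,

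$$
G=\frac{N-1}{N^2}\Big(R_1-\frac1{N-1}\sum_{j>1}R_j\Big)(\bar\psi_1-w_\beta).
$$

In case 2, $G=(R_1-\eta(\mu))\bar\psi_1/N+o(1)$ in probability.

The reward factor converges in probability to $Z=\xi_1-\frac1{N-1}\sum_{j>1}\xi_j$ in case 1, and to $Z=\xi_1$ in case 2. Since $Z\ne0$ almost surely, $h_*(G)\to-C\,\mathrm{sign}(Z)$ in probability. The contribution is

$$
NpC\big(1-2\Pr(Z>0)+o(1)\big).
$$

For exponential noise, $\Pr(Z>0)$ equals $(1-1/N)^{N-1}\le4/9$ in case 1 and $1/e$ in case 2.

In all three cases, $\mathbb Eh_*(G)\ge cp$ for large $x$. The same split gives $\mathbb E|h_*(G)|=O(px)$. By (3),

$$
D(\mu)\ge cp-O(p^{3/2}x^2)>0 .\qquad∎
$$

### Verification of Example 4.1

Let $x=\mu-1\ge4$, so that $p<3.2\times10^{-5}$. For the default parameters,

$$
C=\frac{0.1}{\sqrt{0.001}\,\big(1-0.9/\sqrt{0.999}\big)}<32 .
$$

We have $|G|\le\frac25\sum_i|\bar\psi_i|$ and $\mathbb E|\bar\psi|=2\phi(x)$. Hence $\mathbb EG^2\le0.8\,\mathbb E\bar\psi^2+12.8\,\phi(x)^2$. Combining (11) with the standard bounds $px\le\phi(x)\le p(x+1/x)$ gives

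$$
w_\beta^2+\mathbb EG^2\le0.8p(x^2+2)+0.001px^2\le px^2 .
$$

By Jensen's inequality, the function $h$ of Lemma 2.1 satisfies

$$
h(w_\beta)\ge w_\beta\,f(w_\beta^2+\mathbb EG^2)\ge\frac{p}{\sqrt p+\epsilon/x}\ge176p .
$$

With probability at least $1-5p$, all actions are clipped above and $G=w_\beta$. Otherwise $h(G)\ge-32$. Thus $D(\mu)\ge176p(1-5p)-160p>0$ for all $\mu\ge5$, and Lemma 2.2(b) applies. The claim for PG and MAPG follows from Lemmas 3.2 and 2.2(a). ∎
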